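# When does optimal multiple stopping split into single stopping problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward $\psi(\tau_1,\dots,\tau_d)$ *splits* if it is dominated by a sum $A_1(\tau_1)+\dots+A_d(\tau_d)$ of single exercise claims, settled at maturity, whose values add up to the value of $\psi$. We characterize the rewards that split whatever adapted terms $X_k(\tau_k)$ are added to them. We assume that $\psi$ is dominated by an integrable variable and right continuous in probability along stopping times, and that the filtration carries a Brownian motion. The condition is then that the best redistribution of exercise dates between *two* contracts never requires knowledge of the future. For $d=2$, this says that the sign of each rectangular increment of $\psi$ is known once both dates of its lower corner have occurred. If moreover $\psi$ has continuous paths, it says that $\psi$ is supermodular or submodular. Finally, the exchange option with double exercise time on two independent driftless geometric Brownian motions fails the condition, but itself splits explicitly, and is worth its European price.

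**Key words:** Optimal multiple stopping; admissible families; duality; supermodularity; priority rules; exchange option.

**AMS subject classifications:** 60G40, 90C08, 91G20.

## Introduction

Consider a reward $\psi(\tau)$ depending on a vector $\tau=(\tau_1,\dots,\tau_d)$ of stopping times, which may occur in any order, and its value
$$v(\psi)=\sup_\tau E[\psi(\tau)].$$
For $d=2$, Kobylanski, Quenez and Rouy-Mironescu (2009) reduce this problem to single stopping problems. These are *nested*: the reward of the outer problem is built from the values of the inner ones. We ask when the single stopping problems can instead be placed side by side.

Suppose that
$$\psi(\tau)\le A_1(\tau_1)+\dots+A_d(\tau_d)\quad\text{for all }\tau,$$
where $A_k(\tau_k)$ is an amount settled at the horizon $T$ which involves no exercise time other than $\tau_k$. Then $v(\psi)\le\sum_k v(A_k)$, and we say that $\psi$ *splits* if equality can be achieved. The option is then covered at no extra cost by $d$ single exercise options, whose writers need not be told when the other rights are exercised.

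An additive reward $\sum_kX_k(\tau_k)$ always splits, so the question concerns the interaction between the exercise times. We say that $\psi$ *splits stably* if $\psi(\tau)+\sum_kX_k(\tau_k)$ splits for all adapted $X_1,\dots,X_d$. All rewards are assumed to be dominated by integrable variables.

Our main result, Theorem 2.1, applies when $\psi$ is right continuous in probability and the filtration carries a Brownian motion. Imagine that the holder of $n$ contracts may redistribute the exercise dates of each right among the contracts at time $T$. Then $\psi$ splits stably if and only if, for $n=2$, the best redistribution can be made without anticipation. In that case the same is true for every $n$. For $d=2$ the criterion becomes a sign condition, and for continuous rewards it leaves exactly the supermodular and the submodular ones (Theorem 2.2).

The nested reduction was extended to $d$ stopping times by Kobylanski, Quenez and Rouy-Mironescu (2011), and to nonlinear evaluations by Grigorova, Quenez and Yuan (2025). The works closest to ours extend the pathwise dual of Rogers (2002) and Haugh and Kogan (2004). For additive swing payoffs, Schoenmakers (2012) needs only one martingale per right, and Bender (2011) treats refraction periods. For general rewards in discrete time, Bender, Schoenmakers and Zhang (2015) use martingales indexed by all the past exercise dates. They stress the importance of finding cases where far fewer processes suffice, and they exhibit one such class. Splitting means that the pathwise dual is exact with one penalty per right, not necessarily a martingale (Remark 1.1). The works just cited treat particular classes of payoffs in this respect, and we know of no earlier necessary and sufficient condition on the reward. Conditions for a given Lagrangian or pathwise bound to be tight in a weakly coupled dynamic program are given by Ye, Zhu and Zhou (2014).

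Several ideas come from elsewhere. Theorem 1.1 is a form of Kantorovich duality. Combined with the rearrangement inequality of Lorentz (1953), it shows at once that supermodular rewards split; the substance of this paper is the exact criterion. Passing from pairwise exchanges to a greedy rule goes back to Hoffman (1963). The sufficiency of two contracts is analogous to a theorem of Kolmogorov, Thapper and Živný (2015) on linear relaxations, though the proof is different. The smoothed Bellman recursion (3) is of the kind used in dynamic discrete choice (Rust (1987)).

Section 1 computes the cheapest cover by single exercise options. Section 2 characterizes stable splitting. Section 3 treats the exchange option.

Throughout, $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfies the usual conditions, with $0<T<\infty$, $\mathcal F=\mathcal F_T$ and $\mathcal F_0$ trivial. The set of stopping times with values in $[0,T]$ is $T_0$. Relations between random variables hold almost surely.

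## 1. The splitting price

**Definition 1.1.** A family $\{\psi(\tau),\ \tau\in T_0^d\}$ of real random variables is *local* if

1. $\psi(\tau)=\psi(\tau')$ on $\{\tau=\tau'\}$, for all $\tau,\tau'$;
2. $E[\operatorname{ess\,sup}_\tau|\psi(\tau)|]<\infty$.

It is *admissible* if, in addition, each $\psi(\tau)$ is $\mathcal F_{\tau_1\vee\dots\vee\tau_d}$-measurable.

For $d=1,2$ these are the admissible and biadmissible families of Kobylanski, Quenez and Rouy-Mironescu (2009), with domination in place of positivity. Given local families $A_1,\dots,A_d$ indexed by $T_0$, write $A^\oplus(\tau)=\sum_kA_k(\tau_k)$.

**Definition 1.2.** The *splitting price* of $\psi$ is
$$w(\psi)=\inf\Big\{\sum_kv(A_k):\ A_k\text{ local},\ \psi(\tau)\le A^\oplus(\tau)\text{ for all }\tau\in T_0^d\Big\}.$$
The family $\psi$ *splits* if $w(\psi)=v(\psi)$. It *splits stably* if $\psi+X^\oplus$ splits for all admissible $X_1,\dots,X_d$.

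Let $\tau^1,\dots,\tau^n\in T_0^d$. An *allocation* is a $d$-tuple $\pi=(\pi_1,\dots,\pi_d)$ of permutations of $\{1,\dots,n\}$; it hands the date $\tau_k^i$ to contract number $\pi_k(i)$. Let $\tau^{\pi,j}\in T_0^d$ be the vector received by contract $j$, and put
$$Z(\pi)=\sum_{j=1}^n\psi(\tau^{\pi,j}),\qquad w_n(\psi)=\sup_{\tau^1,\dots,\tau^n}\frac1nE\big[\max_\pi Z(\pi)\big].\tag{1}$$
Thus $w_n(\psi)\ge v(\psi)$ is the value per contract when the allocation is chosen with hindsight.

We shall twice use the following standard fact. In a linear program over a fixed nonempty polytope, an optimal dual solution can be picked from a finite list of linear functions of the objective, namely the basic solutions. If the objective is random and integrable, the dual solution can therefore be chosen measurable and integrable.

**Theorem 1.1** *(Duality). For every local family $\psi$, one has $w(\psi)=\sup_nw_n(\psi)$, and the infimum defining $w(\psi)$ is attained.*

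**Proof.** If $\psi\le A^\oplus$, then $Z(\pi)\le\sum_{k,i}A_k(\tau_k^i)$ for every $\pi$. Hence $w_n(\psi)\le w(\psi)$. For the converse we may add a fixed integrable variable to $\psi$, and so assume that $0\le\psi\le\Gamma$ with $\Gamma$ integrable.

*Step 1.* Let $\mathcal K$ be the set of $d$-tuples of local families with $0\le A_k\le\Gamma$ and $\psi\le A^\oplus$. The order interval $[0,\Gamma]$ is weakly compact in $L^1$, and $\mathcal K$ is a nonempty closed convex subset of a product of copies of it. So $\mathcal K$ is compact. Apply the minimax theorem to the map $(A,\mu)\mapsto\int E[A^\oplus(\tau)]\,\mu(d\tau)$, where $\mu$ is a finitely supported probability on $T_0^d$. This map is affine in each variable and continuous in $A$. Since $0\le E[A^\oplus(\tau)]\le dE[\Gamma]$, rational weights suffice, and we get
$$\min_{A\in\mathcal K}\sum_kv(A_k)=\sup_{n,\ \tau^1,\dots,\tau^n}\ \min_{A\in\mathcal K}\ \frac1n\sum_{k,i}E[A_k(\tau_k^i)].\tag{2}$$

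*Step 2.* Fix $\tau^1,\dots,\tau^n$. For $I=(i_1,\dots,i_d)$, put $\psi_I=\psi(\tau_1^{i_1},\dots,\tau_d^{i_d})$. Let
$$\Phi=\max\Big\{\sum_I\mu_I\psi_I:\ \mu\ge0,\ \sum_{I:\,i_k=i}\mu_I=1\text{ for all }k,i\Big\}.$$
The vertices of this polytope have a common denominator $N$. If each $\tau^i$ is repeated $N$ times, then $N$ times any vertex is realized by an allocation among $nN$ contracts. Hence $E[\Phi]/n\le w_{nN}(\psi)$.

By duality, there are random variables $a_k(i)$ such that $\sum_ka_k(i_k)\ge\psi_I$ for all $I$ and $\sum_{k,i}a_k(i)=\Phi$. We have $\sum_k\min_ia_k(i)\ge0$. After shifting the vectors $a_k$ by amounts that sum to zero, we may thus assume that all $a_k(i)\ge0$. Put
$$A_k(\theta)=\Gamma\wedge\min\{a_k(i):\ \tau_k^i=\theta\},\qquad\min\emptyset=+\infty.$$
These families are local. They satisfy $A^\oplus(\tau)\ge\psi(\tau)$: either one term equals $\Gamma$, or each term equals some $a_k(i_k)$ with $\tau_k=\tau_k^{i_k}$. So $A\in\mathcal K$, and $\sum_{k,i}A_k(\tau_k^i)\le\Phi$. It follows that (2) is at most $\sup_nw_n(\psi)$, which proves both assertions. $\square$

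**Remark 1.1.** The splitting price is the best pathwise bound with one penalty per right:
$$w(\psi)=\min\Big\{E\big[\operatorname*{ess\,sup}_\tau\,(\psi(\tau)-\alpha^\oplus(\tau))\big]:\ \alpha_k\text{ local},\ v(\alpha_k)\le0\Big\}.$$
In one direction take $\alpha_k=A_k-v(A_k)$; in the other, add the essential supremum to $\alpha_1$.

If $\psi$ splits and $A$ attains $w(\psi)$, then $\tau$ is optimal for $\psi$ if and only if $\psi(\tau)=A^\oplus(\tau)$ and each $\tau_k$ solves the single stopping problem with reward $E[A_k(\theta)\mid\mathcal F_\theta]$.

**Remark 1.2.** For positive rewards, the ratio $w/v$ is unbounded. In a Brownian filtration, fix $s_1<\dots<s_n<u<T$. Let $\xi$ be uniform on $\{1,\dots,n\}$, $\mathcal F_u$-measurable and independent of $\mathcal F_{s_n}$. Let $Y$ be a driftless geometric Brownian motion on $[u,T]$ with $Y_u=1$. Take $\psi(\sigma,\tau)=\mathbf 1_{\{\sigma=s_\xi,\ \tau\ge u\}}Y_\tau$. Then $v(\psi)\le1/n$, whereas $w_n(\psi)\ge\frac1nE[\max_jY_{u_j}]$ for any $u_1,\dots,u_n\in[u,T]$. The last expectation is large when $n$ and the volatility are large.

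## 2. The rewards that split stably

### 2.1 The exchange property

**Definition 2.1.** A random allocation $\pi$ of $\tau^1,\dots,\tau^n$ is *adapted* if each $\pi_k(i)$ is $\mathcal F_{\tau_k^i}$-measurable. The family $\psi$ has the *exchange property* $(E_n)$ if, for all $\tau^1,\dots,\tau^n\in T_0^d$, some adapted allocation maximizes $Z$ almost surely.

In other words, each date must be handed to a contract as soon as it occurs, and the result must be optimal in hindsight. We use two assumptions.

**(B)** There exists an $(\mathcal F_t)$-Brownian motion $W$.

**(R)** $\psi(\tau^p)\to\psi(\tau)$ in probability whenever $\tau^p\downarrow\tau$ coordinatewise in $T_0^d$.

The filtration may be larger than that of $W$. Assumption (R) holds for rewards given by right continuous processes. It also follows from the uniform continuity assumed in the existence theorem of Kobylanski, Quenez and Rouy-Mironescu (2009).

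**Theorem 2.1** *(Characterization). Let $\psi$ be an admissible family indexed by $T_0^d$, and assume (B) and (R). The following are equivalent.*

- *(i) $\psi$ splits stably.*
- *(ii) $w_2(\psi+X^\oplus)=v(\psi+X^\oplus)$ for all admissible $X_1,\dots,X_d$.*
- *(iii) $\psi$ has the property $(E_2)$.*
- *(iv) $\psi$ has the property $(E_n)$ for every $n$.*

All the implications we need but one hold without (B) and (R). If $\pi$ is adapted, the dates $\sum_i\tau_k^i\mathbf 1_{\{\pi_k(i)=j\}}$ received by contract $j$ are stopping times, so $E[Z(\pi)]\le nv(\psi)$. Moreover, adding $X^\oplus$ to $\psi$ changes $Z(\pi)$ by an amount independent of $\pi$. Hence $(E_n)$ implies $w_n(\psi+X^\oplus)=v(\psi+X^\oplus)$. Together with Theorem 1.1, this gives (iv)$\Rightarrow$(i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(iii)$\Rightarrow$(ii).

It remains to prove (ii)$\Rightarrow$(iv). We first do so on a grid, where the optimal allocation is explicit.

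### 2.2 A priority rule

A *grid* consists of dates $0=t_0<t_1<\dots<t_M<T$ and of a *type* $k(m)\in\{1,\dots,d\}$ for each $m\ge1$. Right $k$ may be exercised on $D_k=\{t_m:k(m)=k\}\cup\{T\}$.

Let $H_m$ be the set of words $h\in\{0,1\}^m$ having at most one letter $1$ of each type. A word $h\in H_M$ encodes a vector $\mathbf t(h)\in\prod_kD_k$. Its $k$-th coordinate is $t_m$ if $h_m=1$ and $k(m)=k$, and is $T$ if there is no such $m$. Put $\Psi(h)=\psi(\mathbf t(h))$.

A random word or vector is *adapted* if its $l$-th entry is $\mathcal F_{t_l}$-measurable for each $l$. Adapted words in $H_M$ correspond exactly to elements of $T_0^d$ with values in $\prod_kD_k$.

An *$n$-plan* of length $m$ is an element $\mathbf h=(h^1,\dots,h^n)$ of $H_m^n$. Its *load* is $c(\mathbf h)=\sum_ih^i\in\mathbb N^m$. Two $n$-plans of length $M$ differ by an allocation if and only if they have the same load.

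A *reward on $H_m$* is a collection $U=(U(h))_{h\in H_m}$ of integrable variables. We write $U(\mathbf h)=\sum_iU(h^i)$, and $U^*(\mathbf h)$ for the maximum of $U$ over the plans with the same size and load as $\mathbf h$. The plan $\mathbf h$ is *$U$-optimal* if $U(\mathbf h)=U^*(\mathbf h)$.

For $h\in H_{m-1}$, let $hb$ be the word $h$ followed by the letter $b$. Call $h$ *eligible* if $h1\in H_m$. An $n$-plan of length $m-1$ with load $c$ has
$$n-\sum_{l<m,\ k(l)=k(m)}c_l$$
eligible words, a number that depends only on $n$ and $c$.

Let $\gamma$ be the standard normal law. Put $V_M(h)=E[\Psi(h)\mid\mathcal F_{t_M}]$. For $m=M,\dots,1$, $h\in H_{m-1}$ and $\lambda\in\mathbb R$, define
$$U_{m-1}^\lambda(h)=\max_{b:\ hb\in H_m}\{V_m(hb)-\lambda b\},\qquad V_{m-1}(h)=E\Big[\int U_{m-1}^\lambda(h)\,\gamma(d\lambda)\ \Big|\ \mathcal F_{t_{m-1}}\Big].\tag{3}$$
This is dynamic programming for one contract which is charged an independent Gaussian fee for exercising at each date.

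Rank the eligible words of $H_{m-1}$ by decreasing value of the *index* $V_m(h1)-V_m(h0)$, breaking ties lexicographically. Given the load $c$ of an $n$-plan, the *priority rule* builds an $n$-plan with this load, letter by letter. At step $m$ it appends $1$ to the $c_m$ best ranked eligible words of the plan and $0$ to the others. Equal words are served in the order of their labels.

A plan is *greedy* if it is produced by this rule, up to the order of its words. Equivalently, at no step does a word receive $1$ while an eligible word of strictly better rank receives $0$. The following properties are immediate.

- **(G1)** Up to order, there is a unique greedy plan of each size and feasible load.
- **(G2)** A greedy plan remains greedy if we truncate it, keep only some of its words, or repeat its words.
- **(G3)** The first $m$ steps of the rule use only $c_1,\dots,c_m$ and $V_1,\dots,V_m$. In particular, an adapted load gives an adapted plan.

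**Proposition 2.1.** *Assume (B) and (ii). On every grid, almost surely, every greedy plan of length $M$ is $\Psi$-optimal.*

### 2.3 Optimality of the priority rule

In this subsection we assume (B) and (ii). We propagate (ii) backwards along (3), and then prove optimality by a forward induction.

**Definition 2.2.** A reward $U$ on $H_m$ is *tight* if, for every adapted integrable vector $x=(x_1,\dots,x_m)$ and every adapted $2$-plan $\mathbf h$,
$$\tfrac12E[U^*(\mathbf h)+x\cdot c(\mathbf h)]\le\sup_{h\text{ adapted}}E[U(h)+x\cdot h].\tag{4}$$

Assumption (B) is used only to produce the Gaussian fees inside the given filtration.

**Lemma 2.1.** *Let $s<T$ and $\Lambda_\varepsilon=(W_{s+\varepsilon}-W_s)/\sqrt\varepsilon$. Let $f(\lambda)$, $\lambda\in\mathbb R$, be integrable variables, Lipschitz in $\lambda$ with a deterministic constant. As $\varepsilon\downarrow0$,*
$$E[f(\Lambda_\varepsilon)\mid\mathcal F_s]\longrightarrow E\Big[\int f\,d\gamma\ \Big|\ \mathcal F_s\Big]\quad\text{in }L^1.$$

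**Proof.** For an integrable $\xi$ and a Borel set $J$,
$$E[\xi\mathbf 1_J(\Lambda_\varepsilon)\mid\mathcal F_s]-\gamma(J)E[\xi\mid\mathcal F_s]=E\big[(E[\xi\mid\mathcal F_{s+\varepsilon}]-E[\xi\mid\mathcal F_s])\mathbf 1_J(\Lambda_\varepsilon)\mid\mathcal F_s\big].$$
This tends to $0$ in $L^1$ because the filtration is right continuous. So the assertion holds for $f\circ q$ whenever $q$ is a Borel function with finitely many values. Replacing $f$ by $f\circ q$ changes each side in $L^1$ by at most a constant times $\int|q(\lambda)-\lambda|\,\gamma(d\lambda)$. This bound does not depend on $\varepsilon$ and can be made arbitrarily small. $\square$

**Lemma 2.2.** *The rewards $\Psi$ and $V_0,\dots,V_M$ are tight. So is $U_{m-1}^\Lambda$, for $1\le m\le M$ and every integrable $\mathcal F_{t_m}$-measurable $\Lambda$.*

**Proof.** *Step 1: $\Psi$ is tight.* Given $x$ and a constant $L>0$, define the admissible families
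$$X_k(\theta)=\sum_{m:\ k(m)=k}x_m\mathbf 1_{\{\theta=t_m\}}-L\mathbf 1_{\{\theta\notin D_k\}}.$$
For $U=\Psi$, the left side of (4) is at most $w_2(\psi+X^\oplus)$, which equals $v(\psi+X^\oplus)$ by (ii).

Given $\tau\in T_0^d$, replace $\tau_k$ by $T$ on $\{\tau_k\notin D_k\}$. The result is $\mathbf t(h)$ for an adapted word $h$. With $\Gamma=\operatorname{ess\,sup}|\psi|$, we have
$$\psi(\tau)+X^\oplus(\tau)\le\Psi(h)+x\cdot h+(2\Gamma-L)^+.$$
Thus $v(\psi+X^\oplus)$ exceeds the right side of (4) by at most $E[(2\Gamma-L)^+]$. Let $L\to\infty$.

*Step 2: two stability properties.* Tightness passes to $L^1$ limits, since both sides of (4) are Lipschitz in $U$. If $U$ is tight on $H_m$, so is $E[U\mid\mathcal F_{t_m}]$. Indeed, conditioning leaves the right side of (4) unchanged, and by Jensen's inequality it does not increase the left side. In particular, $V_M$ is tight.

*Step 3: if $V_m$ is tight, so is $U=U_{m-1}^\Lambda$.* Take $x$ and $\mathbf h$ of length $m-1$ as in (4), and put $x^+=(x,-\Lambda)$. Choose a $U$-optimal $2$-plan with the load of $\mathbf h$, and extend each of its words by a letter attaining the maximum in (3) for $\lambda=\Lambda$. These choices can be made $\mathcal F_{t_m}$-measurable. Let $c_m$ be the number of appended ones.

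The plan $\mathbf h$ has as many eligible words as the chosen plan. It can therefore be extended to an adapted plan $\mathbf h^+$ by appending $c_m$ ones. The two extended plans have the same load, so
$$U^*(\mathbf h)+x\cdot c(\mathbf h)\le V_m^*(\mathbf h^+)+x^+\cdot c(\mathbf h^+).$$
On the other hand, $V_m(hb)+x^+\cdot(hb)\le U(h)+x\cdot h$ for every $hb\in H_m$. Hence (4) for $V_m$ implies (4) for $U$.

*Step 4.* Take $\Lambda=\Lambda_\varepsilon$ with $s=t_{m-1}$ and $\varepsilon<t_m-t_{m-1}$. By Lemma 2.1,
$$E[U_{m-1}^{\Lambda_\varepsilon}(h)\mid\mathcal F_{t_{m-1}}]\longrightarrow V_{m-1}(h)\quad\text{in }L^1.\tag{5}$$
By Steps 2 and 3, tightness of $V_m$ implies that of $V_{m-1}$. We conclude by backward induction. $\square$

**Lemma 2.3.** *Fix $\omega$ and a real function $U$ on $H_m$. If all greedy $2$-plans of length $m$ are $U$-optimal, then so are all greedy plans of length $m$.*

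**Proof.** Let $\mathbf g$ be a greedy $n$-plan. Among the $U$-optimal $n$-plans $\mathbf h$ with the same load, choose one that lexicographically minimizes $(e_1,\dots,e_m)$, where $e_l=\#\{i:h_l^i\ne g_l^i\}$.

Suppose that $\mathbf h\ne\mathbf g$, and let $l$ be the first index with $e_l>0$. As the loads agree, there are $i,j$ with $g_l^i=h_l^j=1$ and $g_l^j=h_l^i=0$. Replace $(h^i,h^j)$ by the greedy $2$-plan with the same load. By hypothesis, the new $n$-plan is still $U$-optimal.

The new pair has the same load as $(g^i,g^j)$ up to letter $l$. By (G1) and (G2), it can be ordered so as to coincide with $(g^i,g^j)$ up to that letter. Then $e_1,\dots,e_{l-1}$ remain zero and $e_l$ decreases by $2$, a contradiction. $\square$

The next lemma passes from optimality for a conditional expectation to optimality for the reward itself.

**Lemma 2.4.** *Suppose that, almost surely, all greedy plans of length $m$ are $V_m$-optimal. Let $U$ be a tight reward on $H_m$, and put*
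$$\delta=E\Big[\max_{h\in H_m}\big|E[U(h)\mid\mathcal F_{t_m}]-V_m(h)\big|\Big].$$
*If $\mathbf g$ is the $2$-plan produced by the priority rule from a deterministic load $c$, then $E[U^*(\mathbf g)-U(\mathbf g)]\le4\delta$.*

**Proof.** Consider the linear program of maximizing $\sum_h\mu(h)V_m(h)$ over the probabilities $\mu$ on $H_m$ with barycenter $c/2$. Each vertex is rational, so it is the empirical law of a $2N$-plan with load $Nc$, for some $N$. The plan made of $N$ copies of $\mathbf g$ has this load and is greedy, hence $V_m$-optimal. The value of the program is therefore $\frac12V_m(\mathbf g)$.

By duality, there are integrable $a_0$ and $a=(a_1,\dots,a_m)$ such that
$$V_m(h)\le a_0+a\cdot h\quad(h\in H_m),\qquad a_0+\tfrac12a\cdot c=\tfrac12V_m(\mathbf g).$$
Put $x_l=-E[a_l\mid\mathcal F_{t_l}]$. For an adapted word $h$ we have $E[x\cdot h]=-E[a\cdot h]$, and so
$$E[U(h)+x\cdot h]\le E[V_m(h)-a\cdot h]+\delta\le E[a_0]+\delta=\tfrac12E[V_m(\mathbf g)+x\cdot c]+\delta.$$
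Since $\mathbf g$ is adapted, (4) gives $E[U^*(\mathbf g)]\le E[V_m(\mathbf g)]+2\delta\le E[U(\mathbf g)]+4\delta$. $\square$

**Proof of Proposition 2.1.** We show by induction on $m$ that, almost surely, all greedy plans of length $m$ are $V_m$-optimal. This is trivial for $m=0$. Assume it for $m-1$.

*Step 1.* Let $\mathbf g$ be the $2$-plan of length $m-1$ produced by the rule from a deterministic load. Put
$$f(\lambda)=(U_{m-1}^\lambda)^*(\mathbf g)-U_{m-1}^\lambda(\mathbf g)\ge0.$$
The reward $U_{m-1}^{\Lambda_\varepsilon}$ is tight by Lemma 2.2. So Lemma 2.4 and (5) give $E[f(\Lambda_\varepsilon)]\to0$. As $f$ is $4$-Lipschitz, Lemma 2.1 yields $E[\int f\,d\gamma]=0$. Since $\gamma$ has full support, $f$ vanishes identically, almost surely.

There are finitely many loads of $2$-plans. Thus, outside one null set, every greedy $2$-plan of length $m-1$ is $U_{m-1}^\lambda$-optimal *for all $\lambda$ at once*.

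*Step 2.* Fix $\omega$ outside this null set. Let $\mathbf g^+$ be a greedy $2$-plan of length $m$, and let $\mathbf h^+$ be any $2$-plan with the same load $c$. Denote their truncations to length $m-1$ by $\mathbf g$ and $\mathbf h$.

Since $\mathbf g^+$ is greedy, there is a real $\lambda$ such that the words of $\mathbf g$ receiving $1$ have index at least $\lambda$, and the eligible words receiving $0$ have index at most $\lambda$. For this $\lambda$, the last letters of $\mathbf g^+$ attain the maxima in (3). Therefore
$$V_m(\mathbf h^+)-\lambda c_m\le U_{m-1}^\lambda(\mathbf h)\le U_{m-1}^\lambda(\mathbf g)=V_m(\mathbf g^+)-\lambda c_m.$$
So greedy $2$-plans are $V_m$-optimal, and Lemma 2.3 completes the induction.

*Step 3.* Apply Lemma 2.4 with $m=M$ and $U=\Psi$, for which $\delta=0$. It shows that, almost surely, all greedy $2$-plans are $\Psi$-optimal. By Lemma 2.3, so are all greedy plans. $\square$

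### 2.4 Arbitrary stopping times

**End of the proof of Theorem 2.1.** Assume (ii), and let $\tau^1,\dots,\tau^n\in T_0^d$.

*Step 1: discretization.* Choose finite sets $D_k^p\subset\,]0,T]$, increasing in $p$, which contain $T$ and meet every subinterval of $[0,T]$ of length $1/p$. Choose them so that $D_k^p\cap D_l^p=\{T\}$ for $k\ne l$. For each $p$ they form a grid. The stopping times
$$\tau_k^{i,p}=\min\{t\in D_k^p:\ t\ge\tau_k^i\}$$
decrease to $\tau_k^i$ and are at most $\tau_k^i+1/p$. They encode an adapted $n$-plan. Let $\mathbf g$ be the plan that the priority rule produces from its load.

For each $t\in D_k^p$, let $\pi_k^p$ map $\{i:\tau_k^{i,p}=t\}$ increasingly onto $\{j:\mathbf t(g^j)_k=t\}$. This defines an allocation $\pi^p$, and $\pi_k^p(i)$ is $\mathcal F_{\tau_k^{i,p}}$-measurable by (G3). By Proposition 2.1, $\pi^p$ maximizes the sum $Z^p$ associated by (1) with the discretized times.

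By (R), we may pass to a subsequence along which $Z^p(\pi)\to Z(\pi)$ almost surely for each of the finitely many allocations $\pi$. Then every cluster point of $(\pi^p(\omega))_p$ maximizes $Z$.

*Step 2: choice of a cluster point.* List the pairs $(k,i)$ in increasing order of $\tau_k^i$, breaking ties by a fixed order. Read an allocation as the list of its values $\pi_k(i)$ in this order. Let $\pi$ be the lexicographically smallest cluster point of $(\pi^p)$.

Fix $(k,i)$. The initial segment of the list of pairs that ends at $(k,i)$ is $\mathcal F_{\tau_k^i}$-measurable. The restriction of $\pi^p$ to this segment is $\mathcal F_{(\tau_k^i+1/p)\wedge T}$-measurable. Since the set of allocations is finite, the restriction of $\pi$ is the smallest cluster point of these restrictions. So $\pi_k(i)$ is measurable with respect to
$$\bigcap_p\mathcal F_{(\tau_k^i+1/p)\wedge T}=\mathcal F_{\tau_k^i}.$$
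Thus $\pi$ is adapted and maximizes $Z$, which proves (iv). $\square$

**Remark 2.1.** Property $(E_2)$ holds if $\psi$ is supermodular after the order is reversed in some coordinates. Give the first contract the later date in these coordinates and the earlier date in the others.

For $d\ge3$ there are further continuous examples, such as $\psi(\tau)=-(\tau_1\wedge\dots\wedge\tau_d)$. Here it is optimal to give the first two of the $2d$ dates to different contracts. Each pair of variables interacts submodularly and nontrivially, so no reversal of coordinates makes this reward supermodular.

### 2.5 The case of two stopping times

Let $d=2$. For stopping times $\sigma\le\sigma'$ and $\tau\le\tau'$, define the rectangular increment
$$\Delta(\sigma,\sigma';\tau,\tau')=\psi(\sigma,\tau)+\psi(\sigma',\tau')-\psi(\sigma,\tau')-\psi(\sigma',\tau).$$
A function on $[0,T]^2$ is *supermodular* (resp. *submodular*) if all its rectangular increments are nonnegative (resp. nonpositive).

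**Theorem 2.2.** *Let $\psi$ be an admissible family indexed by $T_0^2$, and assume (B) and (R).*

1. *$\psi$ splits stably if and only if, for all $\sigma\le\sigma'$ and $\tau\le\tau'$ in $T_0$, there is $C\in\mathcal F_{\sigma\vee\tau}$ such that $\Delta(\sigma,\sigma';\tau,\tau')$ is nonnegative on $C$ and nonpositive on $C^c$.*
2. *Suppose that $\psi(\sigma,\tau)=\psi_{\sigma,\tau}$ for a process $(\psi_{s,t})$ with continuous paths on $[0,T]^2$. Then $\psi$ splits stably if and only if almost all its paths are supermodular or almost all its paths are submodular.*

**Proof of 1.** Allocate $\sigma,\sigma'$ and $\tau,\tau'$ between two contracts. The gain from giving $\sigma$ and $\tau$ to the same contract is $\Delta$. If $(E_2)$ holds, let $C$ be the event that an adapted optimal allocation does so.

Conversely, suppose that $C$ is given. Hand the earlier of $\sigma,\tau$ to contract 1, taking $\sigma$ in case of a tie. Hand the later one to contract 1 on $C$ and to contract 2 on $C^c$. The dates $\sigma',\tau'$ fill the remaining places. This allocation is adapted and optimal. Sorting the two dates in each coordinate does not change $\max_\pi Z(\pi)$, so condition (ii) of Theorem 2.1 follows.

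**Proof of 2.** Sufficiency follows from part 1. Suppose that $\psi$ splits stably.

*Step 1.* Fix two disjoint countable dense subsets of $]0,T[$. Take $s<s',s''$ in the first and $t<t',t''$ in the second. Suppose that $s',s''$ are either equal or both greater than $s\vee t$, and likewise for $t',t''$.

Put all these dates in one grid. The loads of $\{s,s'\},\{t,t'\}$ and of $\{s,s''\},\{t,t''\}$ agree up to time $s\vee t$. By (G3), the priority rule gives $s$ and $t$ to the same contract for both loads or for neither. By Proposition 2.1,
$$\Delta(s,s';t,t')\,\Delta(s,s'';t,t'')\ge0.$$
By continuity, almost every path therefore has the following properties.

- (P1) For each $u$, the function $\Delta(u,\cdot\,;u,\cdot)$ does not take both signs on $[u,T]^2$.
- (P2) For $s\le s'$ and $s\le t$, the function $\Delta(s,s';t,\cdot)$ does not take both signs on $[t,T]$. The same holds with the two coordinates exchanged.

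*Step 2.* We use an elementary fact. Let $f(u,x)$ be continuous on $\{u_0\le u\le T,\ x\in[u,T]^r\}$, and zero when a coordinate of $x$ equals $u$. Suppose that no $f(u,\cdot)$ takes both signs, and that $f(u,\cdot)\equiv0$ implies $f(u',\cdot)\equiv0$ for $u'>u$. Then $f$ does not take both signs.

Indeed, $\{u:f(u,\cdot)\not\equiv0\}$ is an interval. It is the disjoint union of the two relatively open sets on which $f(u,\cdot)$ takes a positive, respectively a negative, value. One of these sets must be empty.

*Step 3.* Fix a path satisfying (P1) and (P2). By Step 2, the function $(u,s',t')\mapsto\Delta(u,s';u,t')$ has one sign; say it is nonnegative.

Fix $s\le s'$, and apply Step 2 to $(t,t')\mapsto\Delta(s,s';t,t')$ with $u_0=s$. It shows that $t\mapsto\psi_{s',t}-\psi_{s,t}$ is monotone on $[s,T]$. Its total increment is $\Delta(s,s';s,T)\ge0$, so it is nondecreasing. Hence $\Delta(s,s';t,t')\ge0$ when $s\le t$, and by symmetry also when $t\le s$. The path is supermodular. With the opposite sign, it is submodular.

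*Step 4.* By part 1 and the triviality of $\mathcal F_0$, the variable $\Delta(0,T;0,T)$ is almost surely nonnegative or almost surely nonpositive. In the first case, a submodular path has all its rectangular increments equal to zero, so almost all paths are supermodular. The second case is symmetric. $\square$

**Remark 2.2.** Continuity is needed in part 2. Let $\eta=\pm1$ be a fair $\mathcal F_{T/3}$-measurable sign. Put
$$Y_t=\mathbf 1_{\{t\ge T/3\}}+\eta\mathbf 1_{\{t\ge2T/3\}},\qquad\psi(\sigma,\tau)=Y_{\sigma\wedge\tau}.$$
With $\theta=\sigma\vee\tau$, we have $\Delta=Y_{(\sigma'\wedge\tau')\vee\theta}-Y_\theta$. So $\Delta\ge0$ on $\{\theta<T/3\}$, and $\eta\Delta\ge0$ elsewhere. Thus $\psi$ splits stably, although on $\{\eta=-1\}$ its path is neither supermodular nor submodular.

**Remark 2.3.** Assumption (B) cannot simply be dropped from Theorem 2.1. Let $\mathcal F_t$ be trivial for $t<T$, and let a fair sign $\eta$ be revealed at $T$. Let $\psi_{s,t}$ be given by the matrix
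$$\begin{pmatrix}-10&0&0\\0&0&-2\\0&-2&\eta\end{pmatrix},$$
whose rows and columns stand for $[0,T/2[$, $[T/2,T[$ and $\{T\}$. Stopping times are deterministic. The random rectangular increments are $\eta-10$, $\eta+2$ and $\eta+4$, which have fixed signs, so $(E_2)$ holds. However, $v(\psi)=0$, while the dates $0,T/2,T$ give $w_3(\psi)\ge\frac13E[\eta^+]=\frac16$.

## 3. Example: the exchange option

Let $dS_t^k=\nu_kS_t^k\,dW_t^k$ and $S_0^k=x_k>0$ for $k=1,2$. Here $\nu_k>0$, and $W^1,W^2$ are independent Brownian motions generating the filtration. Kobylanski, Quenez and Rouy-Mironescu (2009) consider the reward
$$\psi(\sigma,\tau)=(S_\sigma^1-S_\tau^2)^+$$
and express its price through an obstacle problem. A splitting gives this price in closed form. The example also shows that splitting is strictly weaker than stable splitting.

**Proposition 3.1.** *Put $K=\sqrt{S_T^1S_T^2}$. The reward $\psi$ splits, with*
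$$A_1(\theta)=(S_\theta^1-K)^+,\qquad A_2(\theta)=(K-S_\theta^2)^+.$$
*Every stopping time is optimal for $A_1$ and for $A_2$. The pair $(T,T)$ is optimal for $\psi$, and $v(\psi)$ is the European price of Margrabe (1978):*
$$v(\psi)=x_1\mathcal N(d_+)-x_2\mathcal N(d_-),\qquad d_\pm=\frac{\ln(x_1/x_2)}{\nu\sqrt T}\pm\frac{\nu\sqrt T}2,\qquad\nu^2=\nu_1^2+\nu_2^2,$$
*where $\mathcal N$ is the normal distribution function. However, $\psi$ does not split stably.*

**Proof.** Subadditivity of the positive part gives $\psi\le A^\oplus$. Equality holds at $(T,T)$, because $K$ lies between $S_T^1$ and $S_T^2$.

We use the classical put–call symmetry (see Schmutz (2008) for its use in hedging exchange options). If $\rho$ is lognormal with mean $1$, then $E[g(\rho)]=E[\rho\,g(1/\rho)]$ for every Borel function $g\ge0$.

Fix $\theta\in T_0$. Conditionally on $\mathcal F_\theta$ and $S_T^2$, the variable $\rho=S_T^1/S_\theta^1$ is lognormal with mean $1$, and degenerate if $\theta=T$. Put $x=S_\theta^1$, $y=S_T^2$ and $g(r)=(x-\sqrt{xyr})^+$. Then
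$$g(\rho)=A_1(\theta),\qquad\rho\,g(1/\rho)=(x\rho-\sqrt{xy\rho})^+=A_1(T).$$
Hence $E[A_1(\theta)]=E[A_1(T)]$. Exchanging the two assets and taking $g(r)=(\sqrt{xyr}-x)^+$ gives $E[A_2(\theta)]=E[A_2(T)]$. Consequently,
$$E[\psi(T,T)]\le v(\psi)\le w(\psi)\le v(A_1)+v(A_2)=E[\psi(T,T)].$$

For the last assertion, let $(x,y)$ and $(x',y')$ now denote the values of $(S^1,S^2)$ at $T/2$ and at $T$. The increment $\Delta(T/2,T;T/2,T)$ equals $x-y>0$ on $\{x'<y<x<y'\}$. It equals $x-x'<0$ on $\{y<x<x'<y'\}$. Both events have positive probability, so part 2 of Theorem 2.2 shows that $\psi$ does not split stably. $\square$
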